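# Large-Model Limits and Calibration of Invariant Prior Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global prior sensitivity analysis bounds posterior expectations over a ball of priors. This paper studies these bounds as a model grows, for any divergence that is invariant to measurable reparameterization. Priors are nonatomic, and likelihoods and functions of interest are bounded. We add independent Gaussian location parameters with two different sample sizes, and allow any rule for the radius that keeps the bounds from becoming vacuous. Outside a set of model sizes of density zero, every limit of the bounds comes from a density ratio distortion plus a single $L^\alpha$ contamination. It therefore involves only the posterior and one power posterior. Under two further conditions, which all standard $f$-divergences satisfy, the radius can be converted exactly across model sizes only if the bounds are those of $L^\alpha$ contamination. Relative entropy admits no such conversion. As independent parameters are added and its radius is rescaled, its bounds converge to those of $\epsilon$-contamination.

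# 1 Introduction

A researcher who reports posterior bounds over a ball of priors must choose a divergence and a radius. Readers need to know what the resulting bounds measure, and whether the radius is large or small. Both questions are hard in a model with many parameters, because the posterior occupies a region of very small prior probability. Ho (2020) uses relative entropy, partly because it is invariant to reparameterization. He proposes a rule of thumb, fitted to the Gaussian location model, that makes its radius roughly comparable across dimensions and sample sizes.

This paper asks when such a conversion is possible, and what the bounds measure once the model is large. We consider all divergences that are invariant to measurable reparameterization, with no convexity, continuity or functional form imposed. Priors are nonatomic, and likelihoods and functions of interest are bounded. We enlarge a model by adding independent parameters with their own data. This leaves the posterior of interest unchanged, so a successful conversion of the radius should leave the bounds unchanged too.

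Our main result, Theorem 1, shows that the choice of divergence almost disappears in large models. Add $i$ Gaussian location parameters with one sample size and $j$ with another. Choose the radius as any function of $(i,j)$ that keeps the bounds from becoming vacuous. Outside a set of pairs $(i,j)$ of density zero, every limit of the bounds is generated by priors proportional to $(1+h_0+h_1)\pi$. Here $h_0\geq0$ is constrained in supremum norm and $h_1\geq0$ in a single $L^\alpha$ norm. Such bounds involve only the posterior and the *power posterior* proportional to $\pi L^\beta$, where $1/\alpha+1/\beta=1$.

Theorem 2 settles the conversion problem. Suppose that small balls are small in total variation, and that no ball of positive radius bounds density ratios. If the radius can be converted exactly when just one Gaussian parameter of either kind is added, then the bounds are those of $L^\alpha$ contamination. These classes in turn admit an exact conversion for every independent block. No standard $f$-divergence does.

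Theorem 3 identifies the limit for $f$-divergences with $f$ differentiable at one and regularly varying. It allows non-Gaussian blocks and has no exceptional set. The $\chi^2$ divergence has $\beta=2$. Relative entropy has $\beta=\infty$, so its limiting bounds combine the posterior with the profile likelihood. When $f$ is asymptotic to a power, the result also holds without any independence structure.

**Related literature.** Gustafson and Wasserman (1995) show that local sensitivity diagnostics diverge with the sample size, at a rate that depends on dimension. Ho (2020) finds the corresponding rate for relative entropy. The closest statistical work is Gustafson (1996), who measures local perturbations in $L^\alpha$ norms on grounds of invariance and compares their asymptotics. The contamination classes are therefore not new. Their endpoints are $\epsilon$-contamination (Huber (1973); Berger and Berliner (1986)) and the density ratio class (DeRobertis and Hartigan (1981)). Wasserman (1992) characterizes the latter by invariance under updating and marginalization. The associated one-sided moments appear as risk measures in Fischer (2003). Our contribution is to derive these classes from an arbitrary invariant divergence.

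The closest mathematical result is Aubrun and Nechita (2011): a law-invariant norm that is multiplicative over all independent products is an $L^p$ norm. Mu et al. (2024) characterize monotone additive statistics in a similar spirit. Theorem 1 assumes no product rule, and Theorem 2 assumes an unspecified conversion for only two fixed factors. Krivine's (1976) theorem also finds an $\ell_p$ structure inside a general norm. That structure lies on specially constructed vectors, whereas ours occurs at almost every member of a prescribed family. Our Lemma 2 adapts an idea of Aubrun and Nechita (2009) and Mu et al. (2021, 2024), that inequalities between moments become stochastic dominance after combination with a suitable independent variable.

Kallioinen et al. (2024) propose power posteriors directly as a sensitivity diagnostic. Methods that use additional structure on the parameter space lie outside our framework. Examples are Müller (2012), Giacomini et al. (2019), and the Fisher divergence balls of Odnoblyudova et al. (2026).

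**Outline.** Section 2 sets up the problem and Section 3 gives two examples. Section 4 states the main theorems. Section 5 treats $f$-divergences, and Section 6 concludes. Proofs are in Appendix A.

# 2 Invariant prior sensitivity

## 2.1 Setting and notation

A model consists of a nonatomic prior $\pi$ on a standard Borel space $\Theta$ and a bounded likelihood $L\geq0$ with positive prior mean. The data are fixed, and $p\propto\pi L$ is the posterior. Unless marked otherwise, $\mathbb E$, $\mathbb P$ and the norms $\|\cdot\|_s$ refer to the prior. Suprema and infima of functions are essential ones, and $Y_\pm=\max(\pm Y,0)$.

Alternative priors are written $M\pi$, with $M\geq0$ and $\mathbb EM=1$. A *divergence* assigns a number $D(M;\pi)\in[0,\infty]$ to every such pair, with $D(1;\pi)=0$. It is *invariant* if
$$D(M\circ\tau;\pi')=D(M;\pi)\tag{2.1}$$
whenever $\tau$ is a bimeasurable bijection, up to null sets, that carries $\pi'$ to $\pi$.

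The leading examples are the *$f$-divergences* $D=\mathbb Ef(M)$. We always take $f\geq0$ to be convex, finite on $(0,\infty)$, and zero only at $1$. Relative entropy has $f(m)=m\log m-m+1$.

Let $\Gamma_R=\{M:D(M;\pi)\leq R\}$. For a bounded function $\gamma$ of the parameter, the *lower bound* is
$$\underline\gamma=\inf\left\{\frac{\mathbb E[ML\gamma]}{\mathbb E[ML]}:M\in\Gamma_R,\ \mathbb E[ML]>0\right\}.\tag{2.2}$$
Upper bounds follow by changing sign, and bounds on quantiles by taking $\gamma$ to be an indicator. We have $\underline\gamma\geq t$ exactly when $Y=L(\gamma-t)$ satisfies
$$\mathbb E[MY]\geq0\quad\text{for all }M\in\Gamma_R.\tag{2.3}$$
We call a bounded function $Y$ a *claim*, and say that it is *robust at $R$* if (2.3) holds. A radius is *nonvacuous* if some claim with $\mathbb P(Y<0)>0$ is robust at that radius.

## 2.2 Adding parameters

A *block* is an additional parameter with an independent prior and its own data. Let $W$ be its likelihood, normalized so that $\mathbb EW=1$. Adding the block leaves the posterior of $\gamma$ unchanged and turns the claim $Y$ into $YW$, with the two factors independent. The ball in the enlarged model is centered at the product prior and allows joint distortions of all parameters.

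**Definition.** A divergence is *calibrable for $W$* if for every $R>0$ there is $R'>0$ such that, for every claim $Y$,
$$Y\text{ is robust at }R\iff YW\text{ is robust at }R'.\tag{2.4}$$

Thus $R'$ reproduces all the original bounds. It may depend on $R$ and on the block in any way.

## 2.3 Contamination classes and their solution

Throughout, $\alpha,\beta\in[1,\infty]$ satisfy $1/\alpha+1/\beta=1$. The *$L^\alpha$ contamination class* of radius $R$ is
$$\{M\propto1+h:\ h\geq0,\ \|h\|_\alpha\leq R\}.\tag{2.5}$$
It is the ball of the invariant divergence $\|M/\inf M-1\|_\alpha$. The case $\alpha=1$ is $\epsilon$-contamination, and $\alpha=\infty$ is the density ratio class.

By Hölder's inequality, $Y$ is robust over (2.5) if and only if
$$\mathbb EY\geq R\,\|Y_-\|_\beta.\tag{2.6}$$
Hence the class is calibrable for every block, with $R'=R/\|W\|_\beta$.

Define the normalized radius $r=R\|L\|_\beta/\|L\|_1$ and the norm $\|g\|_{(\beta)}=\|Lg\|_\beta/\|L\|_\beta$. For finite $\beta$, this is the $L^\beta$ norm under the power posterior $p_\beta\propto\pi L^\beta$. By (2.6), the lower bound is the unique solution of
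$$\mathbb E_p\gamma-\underline\gamma=r\,\big\|(\underline\gamma-\gamma)_+\big\|_{(\beta)}.\tag{2.7}$$
At a given $r$, this equation is unaffected by independent blocks. For finite $\beta$, solving it requires only draws of $\gamma$ from $p$ and $p_\beta$.

In particular, the largest posterior probability of an event $H$ is
$$\frac{p(H)+r\ell}{1+r\ell},\qquad\ell=\begin{cases}p_\beta(H)^{1/\beta},&\beta<\infty,\\ \sup_HL/\sup L,&\beta=\infty.\end{cases}\tag{2.8}$$
The second case is Huber's (1973) formula, in which $\ell$ is the profile likelihood ratio.

# 3 Two illustrative examples

## 3.1 Example 1: a fixed radius

The first example shows why the radius has to change with the model. Let
$$k(R)=\sup_{M\in\Gamma_R}\frac{\sup M}{\inf M}\in[1,\infty].$$

**Proposition 1.** *Let $D$ be invariant, and let the blocks $W_n$ tend to zero in prior probability. If $\mathbb EY_+\geq k(R)\,\mathbb EY_-$, with $\infty\cdot0=0$, then $YW_n$ is robust at $R$ for every $n$. Otherwise it fails to be robust for all large $n$.*

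The hypothesis says that the posterior of the block concentrates on a set of vanishing prior probability. If $k(R)=\infty$, the bounds become vacuous. If $k(R)<\infty$, their limit depends only on the posterior distribution of $\gamma$. It then cannot reveal whether that distribution came from the prior or from the data.

## 3.2 Example 2: a Gaussian mean

The normalized contamination bounds do make this distinction. Let $\theta\sim\mathcal N(0,1)$, and observe $T$ unit-variance observations with sample mean zero. Let $H$ be the event that $\theta$ exceeds $c>0$ posterior standard deviations. Then $p(H)$ does not depend on $T$. With $\Phi$ the standard normal distribution function, the term $\ell$ in (2.8) is
$$\Phi\left(-c\sqrt{\frac{1+\beta T}{1+T}}\right)^{1/\beta}\quad(\beta<\infty),\qquad\exp\left(-\frac{c^2T}{2(1+T)}\right)\quad(\beta=\infty).$$
For $\beta>1$ and fixed $r>0$, the bound tightens as the data become more informative relative to the prior.

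# 4 Calibrating the change in prior

## 4.1 Intuition

In a large block, the likelihood ranges over many orders of magnitude. Near any one level, its prior distribution resembles a Pareto distribution with some exponent $\beta$. Multiplying such a variable by an independent $Y_-$ acts like multiplying it by the constant $\|Y_-\|_\beta$. Each level of the likelihood therefore responds to just one norm of the claim.

An arbitrary divergence may combine many levels. However, their weights grow at different exponential rates as parameters are added, and one radius cannot keep two of them in balance across a two-dimensional family of models. Only the exponent $\beta=1$, whose weight does not grow, can persist alongside another.

## 4.2 Limits for an arbitrary divergence

Fix sample sizes $0<T_1<T_2$. Let $U$ and $V$ be the blocks of Section 3.2 with $T=T_1$ and $T=T_2$. Their normalized likelihoods have the form $\sqrt{1+T}\,e^{-T\theta^2/2}$. For $x=(i,j)\in\mathbb N^2$, where $\mathbb N$ includes zero, write
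$$W_x=U^iV^j.$$
Powers of blocks always denote products of independent copies.

A rule $(R_x)_{x\in\mathbb N^2}$ for choosing the radius is *nonvacuous* if there is a claim $Y_0$ with $\mathbb P(Y_0<0)>0$ such that $Y_0W_x$ is robust at $R_x$ for every $x$. A set $G\subset\mathbb N^2$ has *density one* if $|G\cap[0,n)^2|/n^2\to1$.

For a nonempty compact set $\mathcal C\subset[0,\infty)^2$, define
$$\Gamma(\beta,\mathcal C)=\{M\propto1+h_0+h_1:\ h_0,h_1\geq0,\ \|h_0\|_\infty\leq r_0,\ \|h_1\|_\alpha\leq r_1\text{ for some }(r_0,r_1)\in\mathcal C\}.$$
A claim is robust over this class if and only if
$$\mathbb EY\geq\max_{(r_0,r_1)\in\mathcal C}\big(r_0\|Y_-\|_1+r_1\|Y_-\|_\beta\big).\tag{4.1}$$

**Theorem 1.** *Let $D$ be any invariant divergence and $(R_x)$ any nonvacuous rule. There is a set $G\subset\mathbb N^2$ of density one with the following property. For every sequence in $G$ with $|x|\to\infty$, there are a subsequence, an exponent $\beta\in[1,\infty]$ and a compact set $\mathcal C$ such that, for every model and every bounded $\gamma$, the lower bound at radius $R_x$ after adding $W_x$ converges along the subsequence to the lower bound over $\Gamma(\beta,\mathcal C)$ in the original model.*

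The subsequence, $\beta$ and $\mathcal C$ are the same for all models and all $\gamma$. In the limit, all that remains of the divergence and the rule is one exponent and one subset of the plane.

Every class in the theorem occurs as a limit. To obtain $\Gamma(\beta,\mathcal C)$, use the nested family in which $r_1$ is replaced by $Rr_1$, and set $R_x=1/\|W_x\|_\beta$.

## 4.3 Exact rules for the radius

We add two conditions.

- **(C1)** $\sup_{M\in\Gamma_R}\mathbb E|M-1|\to0$ as $R\to0$.
- **(C2)** $k(R)=\infty$ for every $R>0$.

Condition (C1) says that small balls are small. If (C2) fails, Proposition 1 shows that at small fixed radii the limiting bounds depend on the posterior alone. Both conditions hold for $f$-divergences, and for (2.5) with $\alpha<\infty$.

**Theorem 2.** *Let $D$ be invariant and satisfy (C1) and (C2). Suppose that $D$ is calibrable for the two one-parameter blocks $U$ and $V$. Then there is a single $\alpha\in[1,\infty)$ such that, at every nonvacuous $R>0$, the bounds in all models equal those of an $L^\alpha$ contamination class, whose positive radius depends only on $R$. Conversely, these classes are calibrable for every block.*

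**Corollary 1.** *No $f$-divergence is calibrable for both $U$ and $V$. In particular, relative entropy is not.*

Ho (2020) presents his rule as an approximation. Corollary 1 shows that no refinement of it can be exact for all models.

Two blocks are necessary in Theorem 2. Take distinct $\beta_1,\beta_2>1$, put $a_l=\log\|U\|_{\beta_l}$, and consider $M\propto1+h_1+h_2$ with $h_l\geq0$ and $\|h_l\|_{\alpha_l}\leq R^{a_l}$. A claim is robust when $\mathbb EY\geq\sum_lR^{a_l}\|Y_-\|_{\beta_l}$. This family satisfies (C1) and (C2), and is calibrable for $U$ with $R'=R/e$.

# 5 Application: relative entropy and other $f$-divergences

For $f$-divergences we can identify the exponent and allow much more general models. Define the cost of overturning a claim by
$$\rho(Y)=\inf\{\mathbb Ef(M):\mathbb E[MY]<0\}.\tag{5.1}$$
For relative entropy, this corresponds to the dual problem of Ho (2020).

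Call a sequence of models, with normalized likelihoods $W_n$ and posteriors $p_n$, *large* if
$$\sup_{s\in\mathbb R}p_n\big(|\log W_n-s|\leq1\big)\to0.\tag{5.2}$$
This says that the log likelihood becomes dispersed across posterior draws. By the Kolmogorov–Rogozin inequality, it holds for $n$ copies of any block whose likelihood is not constant under its posterior. Set
$$\varepsilon_n=\inf\{\mathbb Ef(1+h):h\geq0,\ \mathbb E[hW_n]\geq1\}.\tag{5.3}$$

**Theorem 3.** *Suppose that $f$ is differentiable at $1$, and that for some $\alpha\in[1,\infty)$ we have $f(cm)/f(m)\to c^\alpha$ as $m\to\infty$, for all $c>0$. Let $(W_n)$ be large. Then $0<\varepsilon_n\to0$, and the following hold.*

*(a) Add $W_n$ as a block to a fixed claim with $\mathbb EY>0$ and $\mathbb P(Y<0)>0$. Then*
$$\frac{\rho(YW_n)}{\varepsilon_n}\to\left(\frac{\mathbb EY}{\|Y_-\|_\beta}\right)^\alpha.\tag{5.4}$$

*(b) Suppose also that $f(m)/m^\alpha\to a\in(0,\infty)$. Let $g_n$ be uniformly bounded functions of the parameter of the $n$th model, with $\mathbb E_{p_n}g_n$ and $\|(g_n)_-\|_{(\beta)}$ bounded below by a positive constant. Then $\varepsilon_n\sim a\|W_n\|_\beta^{-\alpha}$, and*
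$$\frac{\rho(W_ng_n)}{\varepsilon_n}\sim\left(\frac{\mathbb E_{p_n}g_n}{\|(g_n)_-\|_{(\beta)}}\right)^\alpha.\tag{5.5}$$

By (5.4) and (2.6), the bounds at radius $R^\alpha\varepsilon_n$ converge to those of $L^\alpha$ contamination with radius $R$. Relative entropy has $\alpha=1$, so its limiting probability bounds are given by the profile likelihood case of (2.8).

Part (b) requires no independence. It covers $\chi^2$, with $\beta=2$, and squared Hellinger distance and reverse relative entropy, with $\beta=\infty$. It does not cover relative entropy itself, because of the logarithmic factor in $f$.

# 6 Conclusion

Invariant divergences can give very different bounds in small models. As Gaussian location parameters are added under a nonvacuous rule, their bounds at almost all model sizes reduce to a comparison of the posterior with one power posterior. Under (C1) and (C2), only the $L^\alpha$ contamination bounds can be calibrated exactly.

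A researcher who wants invariant bounds that are comparable across model sizes can therefore choose $\beta$ and $r$ directly and solve (2.7). It remains open how far Theorem 1 extends to large models without independent blocks.

# References

Aubrun, G. and I. Nechita (2009). Stochastic Domination for Iterated Convolutions and Catalytic Majorization. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 45*(3), 611–625.

Aubrun, G. and I. Nechita (2011). The Multiplicative Property Characterizes $\ell_p$ and $L_p$ Norms. *Confluentes Mathematici 3*(4), 637–647.

Berger, J. and L. M. Berliner (1986). Robust Bayes and Empirical Bayes Analysis with $\epsilon$-Contaminated Priors. *Annals of Statistics 14*(2), 461–486.

DeRobertis, L. and J. A. Hartigan (1981). Bayesian Inference Using Intervals of Measures. *Annals of Statistics 9*(2), 235–244.

Fischer, T. (2003). Risk Capital Allocation by Coherent Risk Measures Based on One-Sided Moments. *Insurance: Mathematics and Economics 32*(1), 135–146.

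Giacomini, R., T. Kitagawa, and H. Uhlig (2019). Estimation under Ambiguity. *Working paper*.

Gustafson, P. (1996). Local Sensitivity of Posterior Expectations. *Annals of Statistics 24*(1), 174–195.

Gustafson, P. and L. Wasserman (1995). Local Sensitivity Diagnostics for Bayesian Inference. *Annals of Statistics 23*(6), 2153–2167.

Ho, P. (2020). Global Robust Bayesian Analysis in Large Models. *Federal Reserve Bank of Richmond Working Paper 20-07*.

Huber, P. J. (1973). The Use of Choquet Capacities in Statistics. *Bulletin of the International Statistical Institute 45*(4), 181–191.

Kallioinen, N., T. Paananen, P.-C. Bürkner, and A. Vehtari (2024). Detecting and Diagnosing Prior and Likelihood Sensitivity with Power-Scaling. *Statistics and Computing 34*, 57.

Krivine, J.-L. (1976). Sous-espaces de dimension finie des espaces de Banach réticulés. *Annals of Mathematics 104*(1), 1–29.

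Kusuoka, S. (2001). On Law Invariant Coherent Risk Measures. *Advances in Mathematical Economics 3*, 83–95.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021). From Blackwell Dominance in Large Samples to Rényi Divergences and Back Again. *Econometrica 89*(1), 475–506.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2024). Monotone Additive Statistics. *Econometrica 92*(4), 995–1031.

Müller, U. K. (2012). Measuring Prior Sensitivity and Prior Informativeness in Large Bayesian Models. *Journal of Monetary Economics 59*(6), 581–597.

Odnoblyudova, A., C. Dellaporta, and F.-X. Briol (2026). FDsens+: Tractable Bayesian Global Sensitivity with Nonparametric Neighbourhoods. *arXiv:2612.38941*.

Wasserman, L. (1992). Invariance Properties of Density Ratio Priors. *Annals of Statistics 20*(4), 2177–2182.

# Appendix

# A Proofs

The letters $A$, $B$ and $X$ denote bounded nonnegative random variables.

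## A.1 Rearrangements

Let $X^*$ be the nonincreasing rearrangement of $X$ on $(0,1)$, and put $K(u;X)=\int_0^uX^*$. We use the standard identities
$$K(u;X)=\max_{\mathbb P(S)=u}\mathbb E[X;S]=\min_{t\geq0}\{tu+\mathbb E(X-t)_+\},\qquad\mathbb E(X-t)_+=\max_u\{K(u;X)-tu\}.\tag{A.1}$$
They show that $K(u;\cdot)$ is subadditive. Restricting $S$ to depend on a block $W$ gives
$$K(u;AW)\geq\mathbb EA\cdot K(u;W).\tag{A.2}$$

Define
$$\overline M(X)=\int_0^1M^*(u)X^*(u)\,du,\qquad\underline M(X)=\int_0^1M^*(1-u)X^*(u)\,du.$$
Chebyshev's integral inequality gives $\underline M(X)\leq\mathbb EX\leq\overline M(X)$. For nonincreasing $h\geq0$, Fubini's theorem gives
$$\int_0^1hX^*=\int_0^\infty K(|\{h>s\}|;X)\,ds,\qquad\underline M(X)=\int_0^\infty\big[\mathbb EX-K(\mathbb P(M\leq s);X)\big]ds.\tag{A.3}$$

All nonatomic standard probability spaces are isomorphic up to null sets. By (2.1), the set $\{M^*:M\in\Gamma_R\}$ is therefore the same in every model. The next lemma is the rearrangement argument familiar from law-invariant risk measures (Kusuoka (2001)).

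**Lemma 1.** *For invariant $D$, a claim $Y$ is robust at $R$ if and only if $\underline M(Y_+)\geq\overline M(Y_-)$ for all $M\in\Gamma_R$.*

*Proof.* The Hardy–Littlewood inequalities give $\mathbb E[MY]\geq\underline M(Y_+)-\overline M(Y_-)$, which proves sufficiency. The right side equals $\int_0^1M^*q_Y$, where $q_Y$ is the nondecreasing quantile function of $Y$.

For necessity, partition $\Theta$ into $n$ cells of equal probability in increasing order of $Y$. Partition it again in decreasing order of $M$. Let $\tau$ be a measure-preserving bijection that maps each cell of the first partition to the corresponding cell of the second. Then $M\circ\tau\in\Gamma_R$. The oscillations of $q_Y$ on the cells sum to at most $2\|Y\|_\infty$, so
$$\left|\mathbb E[(M\circ\tau)Y]-\int_0^1M^*q_Y\right|\leq2\|Y\|_\infty\int_0^{1/n}M^*\to0.\qquad\square$$

*Proof of Proposition 1.* We always have
$$\overline M(Y_-W_n)\leq\sup M\cdot\mathbb EY_-,\qquad\underline M(Y_+W_n)\geq\inf M\cdot\mathbb EY_+.$$
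The functions $(Y_\pm W_n)^*$ have fixed integrals and tend to zero uniformly on $[u,1)$ for every $u>0$. Their mass therefore concentrates at zero. For each fixed $M$, both inequalities become equalities in the limit. Apply Lemma 1. $\square$

## A.2 Gaussian blocks

For $b\in[0,1]$, let $w(b)=(\log\|U\|_{1/b},\log\|V\|_{1/b})$, so that $\|W_x\|_{1/b}=e^{x\cdot w(b)}$. Gaussian integration gives, for $l=1,2$,
$$w_l(b)=\tfrac12\big[\log(1+T_l)-b\log(1+T_l/b)\big]=\frac{1-b}2\int_0^{T_l}\frac{t\,dt}{(1+t)(b+t)}.\tag{A.4}$$
Both coordinates are continuous, and are positive for $b<1$.

If $b'>b$, the ratio $(b+t)/(b'+t)$ of the integrands is strictly increasing in $t$. Since $T_2>T_1$, the ratio $w_2/w_1$ is strictly increasing on $[0,1)$. Thus the direction $w(b)/|w(b)|$ is continuous and injective on $[0,1)$.

**Lemma 2.** *Suppose that $\|A\|_s<\sum_{l=1}^m\|A_l\|_s$ for every $s\in[1,\infty]$. Then for all sufficiently large $i$, all $j$ and all $u\in[0,1]$,*
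$$K(u;AW_{(i,j)})\leq\sum_{l=1}^mK(u;A_lW_{(i,j)}).\tag{A.5}$$

*Proof.* First take $j=0$. It suffices to show that any sequence $u_i\in(0,1)$, with $i\to\infty$, has a subsequence and an exponent $s\in[1,\infty]$ for which
$$K(u_i;BU^i)/K(u_i;U^i)\to\|B\|_s\quad\text{for every }B\neq0.\tag{A.6}$$
Indeed, a sequence of violations of (A.5) would then contradict the hypothesis at $s$.

Write $U^i=(1+T_1)^{i/2}e^{-Z}$, where $Z$ has the Gamma distribution with shape $\nu=i/2$ and scale $T_1$. The function $\varphi(z)=\log\mathbb P(Z<z)$ is increasing and, for $\nu\geq1$, concave. Moreover,
$$\varphi(z)=\text{const}+\nu\log z+\log\int_0^1t^{\nu-1}e^{-zt/T_1}dt.$$
The last term is convex, with slope in $[-1/T_1,0]$. Hence
$$\nu/z-1/T_1\leq\varphi'(z)\leq\nu/z,\qquad-\nu/z^2\leq\varphi''(z)\leq0.\tag{A.7}$$

Choose $z_i$ and $t_i$ with $\mathbb P(Z<z_i)=\mathbb P(U^i>t_i)=u_i$, and set
$$Q_i(v)=\mathbb P(U^i>vt_i)/u_i=\exp\{\varphi(z_i-\log v)-\varphi(z_i)\}.$$
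Concavity gives $Q_i(v)\leq v^{-\varphi'(z_i)}$. Pass to a subsequence on which $\varphi'(z_i)\to\lambda\in[0,\infty]$.

If $\lambda<\infty$, then $\nu/z_i$ is bounded by (A.7). Hence $z_i\to\infty$, and $\varphi''\to0$ uniformly within any fixed distance of $z_i$. It follows that $Q_i(v)\to v^{-\lambda}$. If $\lambda=\infty$, then $\nu/(z_i+c)\to\infty$ for every $c\geq0$. It follows that $Q_i(v)\to\infty$ for $v<1$ and $Q_i(v)\to0$ for $v>1$.

Let $\Psi_i(v)=\int_v^\infty Q_i$. By (A.1),
$$\frac{K(u_i;BU^i)}{t_iu_i}=\min_{v\geq0}\big\{v+\mathbb E[B\,\Psi_i(v/B)]\big\},\tag{A.8}$$
where the integrand is zero on $\{B=0\}$. The expression in braces is convex in $v$. There are three cases.

- If $1<\lambda<\infty$, dominated convergence shows that it tends to $v+v^{1-\lambda}\mathbb EB^\lambda/(\lambda-1)$ for $v>0$. This limit has the unique minimizer $\|B\|_\lambda$. By convexity, (A.8) tends to $\|B\|_\lambda\lambda/(\lambda-1)$. Thus (A.6) holds with $s=\lambda$.
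- If $\lambda=\infty$, the expectation tends to zero for $v>\|B\|_\infty$ and to infinity for $v<\|B\|_\infty$. It is nonincreasing in $v$, so (A.8) tends to $\|B\|_\infty$. Thus (A.6) holds with $s=\infty$.
- If $\lambda\leq1$, Fatou's lemma gives $\Psi_i(1)\to\infty$. Taking $v=\|B\|_\infty$ bounds (A.8) by $\|B\|_\infty+\mathbb EB\,\Psi_i(1)$. For $B=1$, (A.8) equals $1+\Psi_i(1)$. Together with (A.2), this gives (A.6) with $s=1$.

For general $j$, let $X=\sum_l(A_lU^i)^*$, a random variable on $(0,1)$. The case $j=0$ says that $K(\cdot;AU^i)\leq K(\cdot;X)$. By (A.1), this is equivalent to $\mathbb E(AU^i-t)_+\leq\mathbb E(X-t)_+$ for all $t\geq0$. Conditioning shows that this property survives multiplication of both variables by the independent factor $V^j$. Subadditivity of $K$, applied to $XV^j$, gives (A.5). $\square$

## A.3 Reduction to contamination

Fix an invariant $D$ and a nonvacuous rule with claim $Y_0$. Put $C_0=\mathbb E(Y_0)_+/\mathbb E(Y_0)_-$. For $M\in\Gamma_{R_x}$, Lemma 1, (A.2) and (A.3) give
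$$\mathbb E(Y_0)_-\,\overline M(W_x)\leq\overline M((Y_0)_-W_x)\leq\underline M((Y_0)_+W_x)\leq\mathbb E(Y_0)_+\,\underline M(W_x).$$
Since $\underline M(W_x)\leq1\leq\overline M(W_x)$, it follows that
$$\overline M(W_x)\leq C_0,\qquad\underline M(W_x)\geq1/C_0.\tag{A.9}$$

Define
$$n_x(X)=\sup_{M\in\Gamma_{R_x}}\int_0^1\left(\frac{M^*}{\underline M(W_x)}-1\right)_+X^*,\qquad N_x(A)=n_x(AW_x).$$
These functionals are monotone, positively homogeneous, and depend only on distributions. By (A.3),
$$K(\cdot;X)\leq\sum_lK(\cdot;X_l)\quad\Longrightarrow\quad n_x(X)\leq\sum_ln_x(X_l).\tag{A.10}$$
Because the balls are nested, (A.9) also gives, with $C=C_0^2$,
$$R_{x'}\geq R_x\quad\Longrightarrow\quad n_x(W_{x'})\leq C.\tag{A.11}$$

**Lemma 3.** *For every claim $Y$, as $i\to\infty$ and uniformly in $j$,*
$$\inf_{M\in\Gamma_{R_x}}\frac{\underline M(Y_+W_x)-\overline M(Y_-W_x)}{\underline M(W_x)}=\mathbb EY-N_x(Y_-)+o(1).$$

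*Proof.* Write $W=W_x$, $B=Y_+$, $A=Y_-$, $c=\underline M(W)$ and $\omega=W^*(1/2)$. Since $\mathbb E\sqrt W\leq(\mathbb E\sqrt U)^i\to0$, we have $\omega\to0$.

Fix $\epsilon>0$. For $m$ large enough,
$$\|B\|_s<(\mathbb EB+\epsilon)+\epsilon\|U^m\|_s\quad\text{for all }s\in[1,\infty].$$
This follows from continuity near $s=1$ and from (A.4) elsewhere. For large $i$, Lemma 2 and (A.2) then give
$$0\leq K(u;BW)-\mathbb EB\,K(u;W)\leq2\epsilon.$$
For $u\geq1/2$, the same difference is at most $\mathbb EB\,(1-K(u;W))\leq\mathbb EB\,(1-u)\omega$.

Now split the second integral in (A.3) at $s=2$. For $s\geq2$, Markov's inequality gives $\mathbb P(M\leq s)\geq1/2$. Using $\mathbb EM=1$, we obtain
$$0\leq c\,\mathbb EB-\underline M(BW)\leq4\epsilon+\omega\,\mathbb EB.$$

For the negative part,
$$\frac{\overline M(AW)}c=\mathbb EA+\int_0^1(M^*/c-1)_+(AW)^*-\int_0^1(1-M^*/c)_+(AW)^*.$$
Splitting the integral that defines $c$ at $1/2$ gives $c\leq M^*(1/2)+\omega$. Hence $(1-M^*/c)_+\leq C_0\omega$ on $(0,1/2)$. On $(1/2,1)$, we have $(AW)^*\leq\|A\|_\infty\omega$. The last integral is therefore at most $(C_0+1)\|A\|_\infty\omega$.

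All these estimates are uniform in $M$ and $j$, and $c\geq1/C_0$. Combining them proves the lemma. $\square$

## A.4 A property of functions on the lattice

Let $(R_x)$ be any real function on $\mathbb N^2$. Call $x$ *$(\delta,S)$-good* if there are points $x+y$ and $x+z$ in $\mathbb N^2$ with
$$R_{x+y},R_{x+z}\geq R_x,\qquad\frac1\delta\leq|y|,|z|\leq S,\qquad\left|\frac y{|y|}+\frac z{|z|}\right|\leq\delta.$$
Otherwise call $x$ *bad*.

**Lemma 4.** *For all $\delta,\eta\in(0,1)$, there is an integer $S$ such that the bad points have upper density at most $\eta$.*

*Proof.* Set $\tau=\delta/8$, choose an integer $m\geq12/\tau^2$, and let $S=m^n$. Consider a lattice square of side $m^l$, with $1\leq l\leq n$, divided into $m^2$ equal subsquares. We show that some subsquare has no bad point.

Suppose that each has one. Translate and rescale so that the inscribed disc is the unit disc. Every point of the square is then within $3/m\leq\tau^2/4$ of a bad point.

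Let $x$ minimize $R$ among the bad points in the disc, and let $e$ be a unit vector orthogonal to $x$. The two points $(1-\tau^2)x\pm\tau e$ have norm at most $1-\tau^2/4$. Hence there are bad points $x+y$ and $x+z$ in the disc with
$$|y-\tau e|\leq2\tau^2,\qquad|z+\tau e|\leq2\tau^2.$$
The directions of $y$ and $z$ sum to a vector of length at most $8\tau=\delta$. In the original units, their lengths lie between $\tau m/4\geq1/\delta$ and $S$. By the choice of $x$, we have $R_{x+y},R_{x+z}\geq R_x$. So $x$ is good, a contradiction.

By induction on $l$, a square of side $S$ contains at most $(m^2-1)^n$ bad points. Tile $\mathbb N^2$ with such squares, and choose $n$ with $(1-m^{-2})^n\leq\eta$. $\square$

## A.5 Proof of Theorem 1

Let $\mathcal A$ be the countable set of nonnegative, nonincreasing step functions on $(0,1)$ with rational values and breakpoints. It includes zero.

**Step 1: two exponents suffice at almost every $x$.** Fix a finite set $\mathcal F\subset\mathcal A$ and $\epsilon>0$. Let $G(\mathcal F,\epsilon)$ be the set of $x$ for which some $\beta\in[1,\infty]$ satisfies the following implication, for all $A,A',A''\in\mathcal F$:
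$$\|A\|_s\leq\|A'\|_s+\|A''\|_s\ \text{ for }s\in\{1,\beta\}\quad\Longrightarrow\quad N_x(A)\leq N_x(A')+N_x(A'')+5C\epsilon.\tag{A.12}$$
We show that this set has density one.

Choose $\iota\in(0,1)$ so that each continuous function $b\mapsto\|A\|_{1/b}$, for $A\in\mathcal F$, varies by less than $\epsilon$ on intervals of length $\iota$. Choose $\Lambda>0$ with $\epsilon e^\Lambda>\max_{\mathcal F}\|A\|_\infty$. Let $x$ be $(\delta,S)$-good with vectors $y,z$, and put
$$I=\{b\in[0,1-\iota]:\ y\cdot w(b)\leq\Lambda,\ z\cdot w(b)\leq\Lambda\}.$$
On $[0,1-\iota]$, the length $|w|$ has a positive minimum $w_0$. For $b\in I$, it follows that
$$\left|\frac y{|y|}\cdot\frac{w(b)}{|w(b)|}\right|\leq\delta(1+\Lambda/w_0).$$
The directions $w(b)/|w(b)|$ lie in the positive quadrant. For small $\delta$, those with $b\in I$ therefore lie in one arc of length $O(\delta)$. The direction map is continuous and injective on the compact interval $[0,1-\iota]$, so its inverse is uniformly continuous. We can thus fix $\delta$, depending only on $\mathcal F$ and $\epsilon$, so that $I$ has diameter at most $\iota$.

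Choose $\beta$ with $1/\beta\in I$, or arbitrarily if $I$ is empty. Under the hypothesis of (A.12), for every $s=1/b\in[1,\infty]$,
$$\|A\|_s<\|A'\|_s+\|A''\|_s+3\epsilon+\epsilon e^{y\cdot w(b)}+\epsilon e^{z\cdot w(b)}.$$
For $b\in I$ or $b>1-\iota$, this follows from the choice of $\iota$. For all other $b$, one of the last two terms exceeds $\|A\|_\infty$.

Multiply by $\|W_\sigma\|_s$, where $\sigma=(S,S)$. This gives
$$\|AW_\sigma\|_s<\|A'W_\sigma\|_s+\|A''W_\sigma\|_s+3\epsilon\|W_\sigma\|_s+\epsilon\|W_{\sigma+y}\|_s+\epsilon\|W_{\sigma+z}\|_s.$$
For fixed $S$, only finitely many choices of $(A,A',A'',y,z)$ arise. Lemma 2 therefore applies to all of them with the block $W_{x-\sigma}$, provided that $i$ is large and $j\geq S$. By (A.10),
$$N_x(A)\leq N_x(A')+N_x(A'')+3\epsilon\,n_x(W_x)+\epsilon\,n_x(W_{x+y})+\epsilon\,n_x(W_{x+z}).$$
Since $x$ is good, (A.11) gives the conclusion of (A.12). By Lemma 4, the complement of $G(\mathcal F,\epsilon)$ has upper density at most $\eta$, for every $\eta>0$.

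**Step 2: passing to a limit.** Let finite sets $\mathcal F_k$ increase to $\mathcal A$, and define
$$G_k=\{(i,j):i\geq k\}\cap\bigcap_{l\leq k}G(\mathcal F_l,1/l).$$
These sets decrease and have density one. Choose increasing $n_k$ such that $G_k$ fills a fraction at least $1-1/k$ of $[0,n)^2$ for all $n\geq n_k$. Let $G$ agree with $G_k$ on $\{n_k\leq\max(i,j)<n_{k+1}\}$. Then $G$ has density one, and each $G\setminus G_k$ is finite.

Take a sequence in $G$ with $|x|\to\infty$. Pass to a subsequence whose $k$th term lies in $G_k$, and let $\beta_k$ be its exponent in (A.12) for $(\mathcal F_k,1/k)$. Since $N_x(A)\leq C\|A\|_\infty$, a further subsequence has $\beta_k\to\beta\in[1,\infty]$ and $N_x(A)\to N(A)$ for every $A\in\mathcal A$. On $\mathcal A$,
$$\|A\|_s\leq\|A'\|_s+\|A''\|_s\ \text{ for }s\in\{1,\beta\}\quad\Longrightarrow\quad N(A)\leq N(A')+N(A'').\tag{A.13}$$
For strict inequalities, this follows from (A.12) and continuity in $s$. The general case follows by multiplying $A'$ and $A''$ by rational numbers decreasing to one, the case $A=0$ being trivial.

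For any bounded $A\neq0$ and rational $\epsilon>0$, there are $A_1\leq A^*\leq A_2$ in $\mathcal A$ with $\|A_2\|_s\leq(1+\epsilon)\|A_1\|_s$ for $s\in\{1,\beta\}$. Then $N(A_2)\leq(1+\epsilon)N(A_1)$. By monotonicity, $N_x(A)$ converges along the same subsequence. The same approximation extends (A.13) to all bounded nonnegative variables.

**Step 3: identifying the limit.** The pairs $(\|A\|_1,\|A\|_\beta)$ form a convex cone. Apart from the origin, it is $\{0<a_0\leq a_1\}$ if $\beta>1$ and the positive diagonal if $\beta=1$. Multiples of indicators attain all these pairs. On $\mathbb R^2$, define
$$J(a_0,a_1)=\inf\{N(A):\|A\|_1\geq a_0,\ \|A\|_\beta\geq a_1\}.$$
By (A.13), $J$ is finite, nondecreasing and sublinear, and $N(A)=J(\|A\|_1,\|A\|_\beta)$. Such a function is the support function of a nonempty compact set $\mathcal C\subset[0,\infty)^2$. Thus $N(Y_-)$ is the right side of (4.1).

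Finally, let $Y_t=L(\gamma-t)$. The function $t\mapsto\mathbb EY_t-N((Y_t)_-)$ is continuous and strictly decreasing. Its zero $t^*$ is the lower bound over $\Gamma(\beta,\mathcal C)$. By Lemmas 1 and 3, the claim $Y_tW_x$ is eventually robust if $t<t^*$, and eventually not robust if $t>t^*$. Hence the lower bounds converge to $t^*$. $\square$

## A.6 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The converse was shown in Section 2.3.

Fix a nonvacuous $R>0$ and a claim $Y_0$ that is robust at $R$, with $\mathbb P(Y_0<0)>0$. Iterating (2.4) gives radii $R_x>0$ that reproduce the bounds at $R$ after adding $W_x$. This rule is nonvacuous, and its bounds do not depend on $x$. By Theorem 1, there are $\beta_R$ and $\mathcal C_R$ such that $Y$ is robust at $R$ exactly when $\mathbb EY\geq N^R(Y_-)$, where
$$N^R(A)=\max_{(r_0,r_1)\in\mathcal C_R}\big(r_0\|A\|_1+r_1\|A\|_{\beta_R}\big).$$

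Let $c_R$ be the largest second coordinate in $\mathcal C_R$. If $c_R=0$ or $\beta_R=1$, then $N^R$ is a multiple of $\|\cdot\|_1$. In that case $Y_0U^n$ is robust at $R$ for all $n$, contrary to Proposition 1 and (C2). Hence every nonvacuous $R>0$ has $c_R>0$ and $\beta_R>1$. The formula for $N^R$ also gives
$$c_R\|A\|_{\beta_R}\leq N^R(A)\leq c_R\|A\|_{\beta_R}+N^R(1)\|A\|_1.\tag{A.14}$$

Write $R_n=R_{(n,0)}$. The claim $Y_0U^n$ is robust at $R_n$, so $R_n$ is nonvacuous. Proposition 1 and (C2) force $R_n\to0$.

If $\mathbb P(A=0)>0$, then $A$ is the negative part of claims with every nonnegative mean. Calibration therefore gives
$$N^R(A)=N^{R_n}(AU^n).\tag{A.15}$$
Apply (A.14) to both sides, with $A$ the indicator of a set of probability $t\to0$. The two sides have orders $t^{1/\beta_R}$ and $t^{1/\beta_{R_n}}$. Hence $\beta_{R_n}=\beta_R$. Call this exponent $\beta$.

Next let $\mathbb P(H)=1/2$. The claim equal to $-1$ on $H$ and $1+2\epsilon$ elsewhere has mean $\epsilon>0$. By (C1), it is robust at all small radii. Thus $N^{R_n}(\mathbf 1_H)\to0$, and so $N^{R_n}(1)\leq2N^{R_n}(\mathbf 1_H)\to0$.

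By (A.14) and (A.15),
$$0\leq N^R(A)-c_{R_n}\|U^n\|_\beta\|A\|_\beta\leq N^{R_n}(1)\|A\|_1\to0.$$
Therefore $N^R(A)=\kappa\|A\|_\beta$ whenever $\mathbb P(A=0)>0$, for a constant $\kappa\geq c_R>0$. This covers the negative part of every claim with nonnegative mean. Claims with negative mean are never robust. Robustness at $R$ is thus equivalent to (2.6) with radius $\kappa$.

It remains to compare radii. If $R'>0$ is also nonvacuous, then $R_n\leq R'$ for large $n$. Hence $N^{R_n}\leq N^{R'}$ on indicators of sets of probability less than one. Letting that probability tend to zero gives $\beta_R\leq\beta_{R'}$. By symmetry, the exponents are equal. $\square$

*Proof of Corollary 1.* An $f$-divergence is invariant. For each $\delta>0$, convexity gives a constant $C_\delta$ with $|m-1|\leq\delta+C_\delta f(m)$. This proves (C1). Multiplying the prior by any fixed positive constant on a set $H$, and renormalizing, has a cost that vanishes as $\mathbb P(H)\to0$. This proves (C2).

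By (C1), some $R>0$ is nonvacuous. If Theorem 2 applied, robustness at $R$ would be equivalent to $\mathbb EY\geq\kappa\|Y_-\|_\beta$ for some $\kappa$ and $\beta$. Let $Y=(\kappa+2)/\mathbb P(H)$ on $H$ and $Y=-1$ elsewhere. This claim satisfies the inequality.

Now multiply the prior on $H$ by $1/(2\kappa+4)$ and renormalize. If $\mathbb P(H)$ is small, the new prior lies in $\Gamma_R$ and gives $Y$ a negative mean. This is a contradiction. $\square$

## A.7 Proof of Theorem 3

Write $F(h)=f(1+h)$. This function is increasing on $[0,\infty)$ and satisfies $F(ch)/F(h)\to c^\alpha$ as $h\to\infty$. Define
$$\chi(X;v)=\inf\{\mathbb EF(h):h\geq0,\ \mathbb E[hX]\geq v\}.$$
It is convex and nondecreasing in $v$, and vanishes at $v=0$. We have $\varepsilon_n=\chi(W_n;1)$. Jensen's inequality gives $\varepsilon_n\geq F(1/\|W_n\|_\infty)>0$.

**Step 1: bounded distortions have no effect.** Suppose that $p_n(W_n>t)\geq\eta$. Then $h=\mathbf 1\{W_n>t\}/\eta$ is feasible in (5.3), and Markov's inequality gives $\varepsilon_n\leq F(1/\eta)/t$. Hence
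$$p_n\big(\varepsilon_nW_n>2F(1/\eta)\big)<\eta.$$
By (5.2), $p_n(\delta<\varepsilon_nW_n\leq2F(1/\eta))\to0$ for each $\delta>0$. Therefore $\varepsilon_nW_n\to0$ in posterior probability. Since $p_n(W_n>1/2)\geq1/2$, we also have $\varepsilon_n\to0$.

For any event $S$, including one in a product model,
$$\mathbb E[W_n;S]\leq p_n(\varepsilon_nW_n>\delta)+\delta\,\mathbb P(S)/\varepsilon_n.$$
Thus $\mathbb E[W_n;S_n]\to0$ whenever $\mathbb P(S_n)=O(\varepsilon_n)$.

Suppose that $0\leq X_n\leq C'W_n$ for a constant $C'$. Suppose also that $h_n\geq0$ satisfies $\mathbb P(h_n>\delta)=O(\varepsilon_n)$ for every $\delta>0$. Splitting at $h_n=\delta$, and then letting $\delta\to0$, gives
$$\mathbb E[h_nX_n;\,h_n\leq\Lambda]\to0\quad\text{for every }\Lambda<\infty.\tag{A.16}$$
The condition on $h_n$ holds if either $\mathbb EF(h_n)$ or $\mathbb Eh_n^\alpha$ is $O(\varepsilon_n)$.

**Step 2: the cost of adding mass.** In part (a), let $Y_n=YW_n$, $\mu=\mathbb EY$ and $\zeta=\|Y_-\|_\beta$. In part (b), let $Y_n=W_ng_n$. There it suffices to consider subsequences on which $\mathbb EY_n\to\mu>0$ and $\|(g_n)_-\|_{(\beta)}\to\zeta>0$. We prove in both cases that
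$$\chi((Y_n)_-;v)/\varepsilon_n\to(v/\zeta)^\alpha\quad\text{for every }v>0.\tag{A.17}$$

*Part (a).* Suppose that $\chi(W_n;v)=O(\varepsilon_n)$, and let $h_n$ attain this infimum up to a factor $1+o(1)$. Given $v'>0$, take $c>v'/v$. By (A.16), $ch_n\mathbf 1\{h_n>\Lambda\}$ is eventually feasible at level $v'$. Letting $\Lambda\to\infty$ and then $c\downarrow v'/v$ gives
$$\limsup_n\chi(W_n;v')/\chi(W_n;v)\leq(v'/v)^\alpha.$$
Apply this first from level $1$ to level $v$, and then from $v$ to $1$. We obtain $\chi(W_n;v)/\varepsilon_n\to v^\alpha$. By convexity, the convergence is locally uniform, and $\chi(W_n;v)/\varepsilon_n\geq v$ for $v\geq1$.

Let $A\neq0$ take finitely many values $a_l$, with positive probabilities $q_l$. Averaging $h$ over the level sets of $A$ and using Jensen's inequality gives
$$\chi(AW_n;v)=\inf\Big\{\sum_lq_l\,\chi(W_n;v_l):\ v_l\geq0,\ \sum_lq_la_lv_l\geq v\Big\}.$$
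The linear lower bound confines near-minimizers to a fixed compact set. After division by $\varepsilon_n$, the infimum therefore converges to the minimum of $\sum_lq_lv_l^\alpha$ under the same constraints. By Hölder's inequality, this is $(v/\|A\|_\beta)^\alpha$. Approximating $Y_-$ uniformly from above and below proves (A.17).

*Part (b).* Let $X_n$ be either $W_n$ or $(Y_n)_-$. If $\chi(X_n;v)=O(\varepsilon_n)$, apply (A.16) to a nearly optimal $h_n$, and then apply Hölder's inequality to $h_n\mathbf 1\{h_n>\Lambda\}$. Letting $\Lambda\to\infty$ gives
$$\chi(X_n;v)\geq(a-o(1))\,(v/\|X_n\|_\beta)^\alpha.\tag{A.18}$$
The case $X_n=W_n$, $v=1$ shows that $\|W_n\|_\beta^{-\alpha}=O(\varepsilon_n)$. Since $\zeta>0$, we have $\|X_n\|_\beta^{-\alpha}=O(\varepsilon_n)$ for both choices of $X_n$.

Conversely, for $\delta>0$, duality gives $h_n\geq0$ with $\mathbb E[h_nX_n]\geq v+\delta$ and $\|h_n\|_\alpha\leq(v+2\delta)/\|X_n\|_\beta$. By (A.16), $h_n\mathbf 1\{h_n>\Lambda\}$ is eventually feasible at level $v$. Letting $\Lambda\to\infty$ and $\delta\to0$ gives the upper bound matching (A.18). It also verifies that $\chi(X_n;v)=O(\varepsilon_n)$. Hence $\varepsilon_n\sim a\|W_n\|_\beta^{-\alpha}$, and (A.17) follows.

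**Step 3: from added mass to priors.** Fix $\delta\in(0,\mu)$. Take $h_n$ nearly optimal for $\chi((Y_n)_-;\mu+\delta)$, and set it to zero wherever $Y_n\geq0$ or $h_n\leq1$. By (A.16), $\mathbb E[(1+h_n)Y_n]<0$ for large $n$. Convexity gives $\mathbb Eh_n\leq\mathbb EF(h_n)/F(1)=O(\varepsilon_n)$.

The density $M_n=(1+h_n)/(1+\mathbb Eh_n)$ lies between $1/(1+\mathbb Eh_n)$ and $1+h_n$. Since $f$ is convex and $f'(1)=0$,
$$\mathbb Ef(M_n)\leq\mathbb EF(h_n)+f\left(\frac1{1+\mathbb Eh_n}\right)=\mathbb EF(h_n)+o(\varepsilon_n).$$
Thus $\limsup\rho(Y_n)/\varepsilon_n\leq((\mu+\delta)/\zeta)^\alpha$.

For the reverse inequality, take any $M_n$ with $\mathbb E[M_nY_n]<0$ and $\mathbb Ef(M_n)=O(\varepsilon_n)$. Then
$$\mathbb EY_n<\mathbb E[(M_n-1)_+(Y_n)_-]+\mathbb E[(1-M_n)_+(Y_n)_+].$$
For every $\delta'\in(0,1)$, we have $\mathbb P(M_n<1-\delta')\leq\mathbb Ef(M_n)/f(1-\delta')=O(\varepsilon_n)$. The last expectation therefore tends to zero by (A.16). Hence $(M_n-1)_+$ is eventually feasible at level $\mu-\delta$, and
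$$\mathbb Ef(M_n)\geq\chi((Y_n)_-;\mu-\delta).$$
Apply (A.17) and let $\delta\to0$. This gives $\rho(Y_n)/\varepsilon_n\to(\mu/\zeta)^\alpha$, which proves both parts. $\square$
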